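\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\dist}{\operatorname{dist}}

\title{A Short Proof of Valid Inference for the Best Subgroup\\ in Fully Adaptive Experiments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wei, Ma and Wang proposed two adaptive designs for finding the subgroup with the largest treatment effect. Their main theorem concerns designs updated after every subject. It states that the selected effect estimate is asymptotically normal with the oracle variance, and that this variance is estimated at the root-$N$ rate. We give a short proof for both designs under their assumptions: finite fourth moments, positive variances, distinct subgroup effects, and positivity of the probabilities that the design holds fixed. Steps at which the sample problem is degenerate use a default allocation bounded away from zero. The main step compares the Lagrange multipliers of two nearby allocation problems. No martingale limit theorem is used, and the oracle allocation need not be unique. An initial stage of size $o(N)$ is allowed for normality, and one of size $O(\sqrt N)$ for the rate.
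\end{abstract}

\section{Introduction}

\subsection{Motivation}

Clinical trials and online experiments often ask which group of participants gains most from a treatment. Wei, Ma and Wang \cite{WMW} design experiments for this question. After each subject, they estimate the allocation that best separates the leading subgroup from the others, and sample the next subject accordingly. Their Theorem~2 justifies the usual confidence interval at the end of such an experiment. It asserts asymptotic normality, and an $O_p(N^{-1/2})$ error for the variance estimator.

The second assertion is the delicate one. The variance estimator depends on the realized allocation, which averages the solutions of many constrained max--min problems. These solutions can move by the square root of the estimation error, even when the oracle solution is unique (Remark~\ref{rem:example}). In this manuscript, we avoid that difficulty by following one number: the variance that a solution gives to the best subgroup.

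\subsection{Our contribution}

We prove Theorem~2 of \cite{WMW}, and obtain their Theorem~1 on allocation consistency as a by-product. Our theorems carry the same numbers. The original proof goes through a moment lemma, set consistency of the optimizers, convergence of the cumulative allocation, and a martingale central limit theorem. (We rely here on the account in the main text of \cite{WMW}; we have not seen its supplement.) We simplify it in three ways.

First, one inequality about one coordinate of the allocation, Eq~\eqref{eq:key}, yields both the normal limit and the variance rate. Convergence of the whole allocation vector is not needed, and neither is its uniqueness.

Second, we prove this inequality without differentiating the solution or deciding which constraints bind. The multipliers of each problem sum to one, so some positive multiplier of one problem is at least its counterpart in the other. That single index suffices (Lemma~\ref{lem:stability}). The same argument covers both designs.

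Third, the only limit theorems we use are the law of large numbers and the central limit theorem for i.i.d.\ variables. The one other result we cite in the proofs is the Kuhn--Tucker theorem.

We also supply an exploration bound. Lemma~1 of \cite{WMW} assumes a fixed lower bound on the enrollment probabilities, whereas their enrichment problem only asks that these be positive. Our Lemma~\ref{lem:explore} covers the problem as stated. A reader who imposes the lower bound can skip its proof.

\subsection{Existing literature}

It is classical that estimators remain asymptotically normal when allocation proportions converge to positive constants \cite{MP}. General results on the root-$N$ behavior of the proportions assume a differentiable target allocation \cite{HZ,ZHCC}, as do the recent ones in \cite{YDK,BFZ,TH}. That assumption can fail here. From this literature we borrow the splitting of a count into its conditional means and a martingale.

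The enrichment problem is the Gaussian allocation problem of \cite{GJ}. The closest precedent we know for Lemma~\ref{lem:stability} is the regularity bound of \cite{BGK} for optimal weights on the simplex with equal variances. Our lemma also allows a budget, box constraints and non-monotone variance functions. Its parts (i) and (ii) are standard perturbation arguments \cite{BS}, and part (iii) uses the familiar revealed-preference proof that demand falls as price rises.

The probabilistic devices are known. Comparison with a non-adaptive oracle experiment is used for batch designs in \cite{HHK,LO}. Drawing observations from pre-generated queues is standard for bandits \cite{LS}. Lemma~\ref{lem:explore} is a quantitative form of the usual argument that no alternative is sampled only finitely often; see, for example, \cite{LG}. Averaging toward a convex set of optimal allocations follows \cite{DK}.

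\section{The adaptive experiment framework}

In this section, we fix one notation for both designs. There are $m\ge2$ subgroups and two arms $d\in\{0,1\}$. A pair $(j,d)$ is called a \emph{cell}. Let $Y(j,d)$ have the law of the potential outcome under arm $d$ in subgroup $j$, with mean $\mu_j(d)$ and variance $\sigma_j(d)^2$. The subgroup treatment effect is $\tau_j=\mu_j(1)-\mu_j(0)$.

Subjects are indexed by $t=1,2,\ldots$, and the analysis takes place after $N$ of them. Given the past, subject $t$ comes from subgroup $J_t=j$ with probability $p_{tj}$, and is then treated ($D_t=1$) with probability $e_{tj}$. The outcome $Y_t$ is a fresh draw from the law of the cell $(J_t,D_t)$. The experimenter chooses an allocation $\bm x_t$ as a measurable function of the first $t-1$ observations:
\begin{align*}
\text{response-adaptive randomization (RAR):}&\quad e_{tj}=x_{tj},\quad p_{tj}=p_j\text{ fixed};\\
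\text{adaptive enrichment (AE):}&\quad p_{tj}=x_{tj},\quad e_{tj}=e_j\text{ fixed}.
\end{align*}

\section{Design objective and oracle allocations}

In both designs, the variance attached to subgroup $j$ under allocation $u$ has the form
\[
\V_j(u)=\frac{a_j}{u}+\frac{b_j}{1-u}.
\]
The coefficients, and the cost weights $w_j$ used below, are
\begin{alignat*}{3}
\text{RAR:}\quad a_j&=\frac{\sigma_j(1)^2}{p_j},&\qquad b_j&=\frac{\sigma_j(0)^2}{p_j},&\qquad w_j&=p_j;\\
\text{AE:}\quad a_j&=\frac{\sigma_j(1)^2}{e_j}+\frac{\sigma_j(0)^2}{1-e_j},&\qquad b_j&=0,&\qquad w_j&=\frac1m.
\end{alignat*}
Call a parameter $\theta=(\tau_j,a_j,b_j,w_j)_{j\le m}$ \emph{regular} if every $a_j$ is positive and the largest effect is attained at a single index $h$. For such a parameter, put $\Delta_j=\tau_h-\tau_j$ and
\[
F(\bm x)=\max_{j\ne h}\frac{\V_h(x_h)+\V_j(x_j)}{\Delta_j^2}.
\]
The selection rate maximized in \cite{WMW} is $1/(2F)$. Their two problems are therefore
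\begin{align*}
\textbf{Problem A}\text{ (RAR):}&\quad\text{minimize $F$ subject to }\textstyle\sum_jw_jx_j\le c_1,\ \ c_2\le x_j\le1-c_2;\\
\textbf{Problem C}\text{ (AE):}&\quad\text{minimize $F$ subject to }\textstyle\sum_jx_j=1,\ \ x_j>0.
\end{align*}
Here $0<c_2<1/2$ and $c_2\le c_1<1$; the condition $c_2\le c_1$ just says that Problem~A is feasible. The function $F$ is continuous and convex, and it blows up at the boundary of the simplex. Each problem thus has a nonempty convex set of solutions.

Let $g=\min_{j\ne h}\Delta_j$. In Problem~C, the uniform allocation has $F\le 2m\max_ka_k/g^2$. Hence every solution of Problem~C satisfies
\begin{equation}\label{eq:floor}
\min(x_h,x_j)\ \ge\ \frac{\min_ka_k}{2m\max_ka_k}\cdot\frac{g^2}{\Delta_j^2},\qquad j\ne h.
\end{equation}

\section{The two fully adaptive designs}\label{sec:design}

We now recall how the oracle allocation is learned. After $t$ subjects, let $\hat p_{tj}$ be the fraction belonging to subgroup $j$, and $\hat e_{tj}$ the fraction of that subgroup who were treated. Once every cell is occupied, substituting these frequencies and the empirical cell means and variances gives $\hat\theta_t$, with effects $\hat\tau_{tj}$ and variance functions $\hat\V_{tj}$. The \emph{actual allocation} $\hat{\bm x}_t$ is $\hat{\bm e}_t$ for RAR and $\hat{\bm p}_t$ for AE.

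\medskip\noindent\textbf{Stage 1.} The first $n_1\ge1$ subjects receive a \emph{default} allocation. For RAR this is any vector in $[c_2,1-c_2]^m$. For AE it is any probability vector with entries at least a fixed $c_0>0$. The choices in \cite{WMW} are $x_{tj}=1/2$ and $x_{tj}=1/m$, respectively.

\medskip\noindent\textbf{Subject $t>n_1$.} If $\hat\theta_{t-1}$ is defined and regular, $\bm x_t$ is any solution of Problem~A or~C at $\hat\theta_{t-1}$. Otherwise it is a default allocation.

\medskip\noindent\textbf{Inference after subject $N$.} Choose $j^*$ maximizing $\hat\tau_{Nj}$. Report $\hat\tau_{j^*}=\hat\tau_{Nj^*}$ and the variance estimate $\hat\V_{j^*}=\hat\V_{Nj^*}(\hat x_{Nj^*})$.

\medskip
This is the setting of Section~6.2 of \cite{WMW}, in which the optimized allocation serves directly as the sampling probability. Some convention at non-regular steps is needed to define the designs. For RAR, ours excludes no solution of the sample problem. For AE, a non-regular sample problem is undefined, has no solution, or has an identically zero selection rate. In the last case, the solution closest to uniform, as suggested in \cite{WMW}, is a default allocation.

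\section{Theoretical investigation}

In this section, we list the assumptions, state three lemmas, and then give the two theorems. Every statement applies to both designs. Complete proofs are in the Supplementary Materials below.

\subsection{Assumptions and additional notation}

\begin{assumption}\label{as:1}
In every cell, $\E[Y(j,d)^4]<\infty$ and $\sigma_j(d)^2>0$.
\end{assumption}
\begin{assumption}\label{as:2}
The effects satisfy $\tau_1>\tau_2>\cdots>\tau_m$.
\end{assumption}
\begin{assumption}\label{as:3}
For every $j$, $p_j>0$ under RAR, and $0<e_j<1$ under AE.
\end{assumption}

These are the three assumptions of \cite{WMW}; their i.i.d.\ condition is built into our sampling model. From now on, $\theta$, $F$ and $\V_j$ refer to the truth, and $\mathcal A^*$ is the set of oracle solutions. The size $n_1$ is nonrandom and may depend on $N$. Constants $C$, and those implied by $O(\cdot)$, depend only on the population and on $c_0,c_1,c_2$.

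A bar denotes a time average, as in $\bar{\bm x}_t=t^{-1}\sum_{s\le t}\bm x_s$. Let $\Pi_t(j,d)$ be the sum over $s\le t$ of the conditional probability, given the past, that subject $s$ falls in cell $(j,d)$. Define
\[
\kappa=\inf_{t\ge1}\min_{j,d}\frac{\Pi_t(j,d)}{t},\qquad
\varepsilon_t=\min\big\{1,\ \|\hat\theta_t-\theta\|+\|\hat{\bm x}_t-\bar{\bm x}_t\|\big\},
\]
with $\varepsilon_t=1$ while some cell is empty.

\subsection{Consistency and stability results}

The first two lemmas say that all cells are sampled at a linear rate, so that estimation errors have their usual size.

\begin{lemma}[Exploration]\label{lem:explore}
Under Assumptions \ref{as:1}--\ref{as:3}, $1/\kappa=O_p(1)$ uniformly in $n_1$.
\end{lemma}

\begin{lemma}[Estimation error]\label{lem:error}
Under Assumptions \ref{as:1}--\ref{as:3}, both $\varepsilon_t$ and $t^{-1}\sum_{s\le t}\varepsilon_s$ are $O_p(t^{-1/2})$, uniformly in $n_1$.
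\end{lemma}

The third lemma is deterministic, and is the center of the proof.

\begin{lemma}[Stability]\label{lem:stability}
Let Assumptions \ref{as:1}--\ref{as:3} hold. Let $\tilde\theta$ be a parameter of the same design with $\eta=\|\tilde\theta-\theta\|$ sufficiently small. If $\bm x$ is any solution at $\theta$ and $\bm y$ is any solution at $\tilde\theta$, then
\[
\text{\rm(i) } F(\bm y)-F(\bm x)=O(\eta),\qquad
\text{\rm(ii) } (y_1-x_1)^2=O(\eta),\qquad
\text{\rm(iii) } \V_1(y_1)-\V_1(x_1)=O(\eta).
\]
\end{lemma}

Taking $\eta=0$ in (ii) shows that all oracle solutions have the same first coordinate. We call it $x_1^*$; it is the $e_1^*$ or $p_1^*$ of \cite{WMW}.

\begin{remark}\label{rem:example}\normalfont
The bound $\|\bm y-\bm x\|=O(\eta)$ is false in general. In Problem~A, take $a=b=(1,1,7)$, $w_j=1/3$, $c_1=3/4$, $c_2=1/4$, and effects $(2,1,-\eta)$. The solutions are the feasible points with $y_1=y_2=1/2$ and $7/\{y_3(1-y_3)\}\le28+32\eta+8\eta^2$. At $\eta=0$ the solution is unique. For small $\eta>0$, the cheapest solution lies at a distance of order $\sqrt\eta$ from it.
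\end{remark}

\subsection{Theoretical results for the two designs}

\begin{theorem}[Consistency of the allocations]\label{thm:1}
Let Assumptions \ref{as:1}--\ref{as:3} hold and $n_1/N\to0$. Under either design of Section~\ref{sec:design}, $\dist(\bm x_N,\mathcal A^*)$ and $\dist(\hat{\bm x}_N,\mathcal A^*)$ tend to zero in probability.
\end{theorem}

When the oracle solution is unique, both the optimized and the actual allocation therefore converge to it. The next theorem is proved without Theorem~\ref{thm:1}.

\begin{theorem}[Normal limit and variance rate]\label{thm:2}
Let Assumptions \ref{as:1}--\ref{as:3} hold and $n_1/N\to0$. Under either design of Section~\ref{sec:design},
\[
\sqrt N\,(\hat\tau_{j^*}-\tau_1)\overset{\mathcal D}{\longrightarrow}\mathcal N\big(0,\V_1(x_1^*)\big),
\qquad
\hat\V_{j^*}-\V_1(x_1^*)=O_p\Big(\frac1{\sqrt N}+\frac{n_1}N\Big).
\]
\end{theorem}

Theorem~2 of \cite{WMW} is stated for one subject per stage. There $n_1$ is fixed, and our rate is their $O_p(N^{-1/2})$. The same rate holds whenever $n_1=O(\sqrt N)$. For any $n_1=o(N)$, the interval $\hat\tau_{j^*}\pm\Phi^{-1}(1-\alpha/2)(\hat\V_{j^*}/N)^{1/2}$ covers $\tau_1$ with probability tending to $1-\alpha$.

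\section{Discussion}

Inference for the best subgroup depends on the allocation only through that subgroup's variance, and this variance is stable even when the allocation is not. Two directions are left open here. First, we have not treated the calibrated multi-stage designs, which \cite{WMW} discuss separately from their Theorems~1 and~2. Second, our constants deteriorate as $\tau_1-\tau_2$ shrinks, so the proof does not give coverage uniformly over near ties.

\appendix
\section*{Supplementary Materials}

\section{Proofs of the lemmas}

\subsection{Proof of Lemma~\ref{lem:explore}}

Under RAR, $\kappa\ge c_2\min_jp_j$.

Under AE, generate in advance an i.i.d.\ queue of pairs $(D,Y)$ for each subgroup, independently across subgroups. At step $t$, draw $J_t$ with a fresh uniform variable and reveal the next pair in that queue. This does not change the law of the experiment.

Condition on the queues, and let $g_0=\min_{j<m}(\tau_j-\tau_{j+1})$. By the strong law, the estimates computed along queue $j$ converge to $\tau_j$ and to $a_j>0$. So there are finite $L$ and $B$, depending only on the queues, such that
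\begin{itemize}
\item $|\hat\tau_{tj}-\tau_j|\le g_0/3$ once subgroup $j$ has at least $L$ subjects;
\item $|\hat\tau_{tj}|\le B$ and $1/B\le\hat a_{tj}\le B$ for all $j$, whenever $\hat\theta_t$ is regular.
\end{itemize}
Call a subgroup \emph{young} while it has fewer than $L$ subjects. At an optimized step, Eq~\eqref{eq:floor} gives probability at least $1/(2mB^2)$ to each of the two subgroups with the largest estimated effects. If neither is young, their estimated gap is at least $g_0/3$. Eq~\eqref{eq:floor} then gives every subgroup probability at least $g_0^2/(72mB^4)$.

Let $\gamma$ be the least of these two bounds and $c_0$. Call a step \emph{bad} if some subgroup has probability below $\gamma$, and let $W$ be the total number of bad steps. Given the past, a bad step enrolls from a young subgroup with probability at least $\gamma$. At most $mL$ such enrollments ever occur, so
\[
\gamma\,\E[W\mid\text{queues}]\le mL.
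\]
Thus $\Prob(W>k)\le\E\min\{1,mL/(\gamma k)\}$, which tends to zero as $k\to\infty$ and does not involve $n_1$. The first step is not bad. Among the first $t$ steps, at least $\max(1,t-W)\ge t/(W+1)$ are therefore not bad, and
\[
\kappa\ge\frac{\gamma}{W+1}\,\min_j\min(e_j,1-e_j).
\]
This proves the lemma. \qed

\subsection{Proof of Lemma~\ref{lem:error}}

For each cell $(j,d)$ and $r=0,1,2$, put
\[
S_t^{(r)}=\sum_{s\le t}\mathbf 1(J_s=j,D_s=d)\,Y_s^r,\qquad
M_t^{(r)}=S_t^{(r)}-\Pi_t(j,d)\,\E[Y(j,d)^r].
\]
The increments of $M_t^{(r)}$ have conditional mean zero, so they are uncorrelated. Their second moments are bounded by Assumption~\ref{as:1}. Hence $R_t=t^{-1}\sum_{j,d,r}|M_t^{(r)}|$ satisfies $\E R_t\le Ct^{-1/2}$.

Each ratio $S_t^{(r)}/\Pi_t(j,d)$ lies within $\rho=R_t/\kappa$ of $\E[Y(j,d)^r]$. Also, since one of $p_{tj}$ and $e_{tj}$ is constant in $t$,
\[
\Pi_t(j,1)=t\,\bar p_{tj}\,\bar e_{tj},\qquad \Pi_t(j,0)=t\,\bar p_{tj}\,(1-\bar e_{tj}).
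\]
Suppose that $\rho$ is below a small constant. The case $r=0$ shows that all cells are occupied, that $\hat p_{tj}=\bar p_{tj}(1+O(\rho))$, and that $\hat e_{tj}=\bar e_{tj}(1+O(\rho))$. The sample moments $S_t^{(r)}/S_t^{(0)}$ have error $O(\rho)$. Near the truth, $\hat\theta_t$ is a smooth function of these moments and of $\hat{\bm p}_t$ (RAR) or $\hat{\bm e}_t$ (AE). Therefore
\[
\varepsilon_t\le CR_t/\kappa.
\]
Because $\varepsilon_t\le1$, this holds for all $\rho$ after enlarging $C$. Now apply Lemma~\ref{lem:explore}, Markov's inequality and $\sum_{s\le t}s^{-1/2}\le2\sqrt t$. \qed

\subsection{Proof of Lemma~\ref{lem:stability}}

It suffices to treat Problem~A with $a_j>0$ and $b_j\ge0$. Indeed, by Eq~\eqref{eq:floor}, the solutions of Problem~C for parameters near $\theta$ lie in $[\ell,1-\ell]^m$ for a fixed $\ell\in(0,1/m)$. They also solve Problem~A with $w_j=c_1=1/m$ and $c_2=\ell$, because scaling a vector up to total mass one cannot increase $F$ when all $b_j=0$.

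Let $K=[c_2,1-c_2]$, and use tildes for objects belonging to $\tilde\theta$. For small $\eta$, subgroup~1 is best under both parameters. Uniformly on $K$ and $K^m$, the differences $\tilde\V_j-\V_j$, $\tilde\V_j'-\V_j'$ and $\tilde F-F$ are $O(\eta)$. The functions $\V_j$ and $F$ are Lipschitz there, and $\V_j''\ge2a_j$. The constants are uniform near $\theta$, so the two parameters play symmetric roles.

\medskip\noindent\emph{Part (i).}
The weights $w$ and $\tilde w$ both sum to one, so $s=\min_j\tilde w_j/w_j$ satisfies $1-O(\eta)\le s\le1$. The budget constraint at $\theta$ reads $\sum_jw_j(u_j-c_2)\le c_1-c_2$. Hence $y_j^\circ=c_2+s(y_j-c_2)$ defines a point feasible at $\theta$, within $O(\eta)$ of $\bm y$. This gives $F(\bm x)\le F(\bm y^\circ)=F(\bm y)+O(\eta)$. By symmetry $\tilde F(\bm y)\le\tilde F(\bm x)+O(\eta)$, and (i) follows.

\medskip\noindent\emph{Part (ii).}
With $\beta=a_1/\max_j\Delta_j^2$, the function $F(\bm u)-\beta u_1^2$ is convex. Therefore
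\[
F(\bm x)\le F\Big(\frac{\bm x+\bm y^\circ}2\Big)\le\frac{F(\bm x)+F(\bm y^\circ)}2-\frac\beta4(x_1-y_1^\circ)^2,
\]
and (ii) follows from (i).

\medskip\noindent\emph{Part (iii).}
We use the Kuhn--Tucker theorem \cite[Theorems 28.2 and 28.3]{R}. For a differentiable convex program on an open convex set, it says that every solution satisfies stationarity and complementary slackness with nonnegative multipliers, provided that some feasible point satisfies the non-affine constraints strictly.

Write Problem~A as the minimization of $z$ over $(\bm u,z)\in(0,1)^m\times\mathbb R$, subject to its affine constraints and to $\V_1(u_1)+\V_j(u_j)\le z\Delta_j^2$ for $j\ge2$. Large $z$ makes the latter strict. Let $\lambda_j$ be their multipliers, and $\nu$ the multiplier of the budget. Stationarity in $z$ shows that the $\lambda_j$ are not all zero. Rescale all multipliers so that $\sum_{j\ge2}\lambda_j=1$, and set $\lambda_1=1$. The remaining conditions give
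\begin{gather}
x_j\text{ minimizes }\lambda_j\V_j(u)+\nu w_ju\text{ over }u\in K,\qquad 1\le j\le m,\label{eq:kt1}\\
\V_1(x_1)+\V_j(x_j)\le F(\bm x)\Delta_j^2,\text{ with equality if }\lambda_j>0,\qquad 2\le j\le m.\label{eq:kt2}
\end{gather}
The same holds for $\bm y$ with tildes. Claim (iii) is symmetric in the two parameters, so we may assume $\tilde\nu\le\nu$.

A subgroup with a higher weight and a lower price should receive a lower variance. Precisely, we claim that for $1\le k\le m$,
\begin{equation}\label{eq:compare}
\tilde\lambda_k\ge\lambda_k\ \text{ and }\ \tilde\lambda_k>0\quad\Longrightarrow\quad \V_k(y_k)\le\V_k(x_k)+O(\eta).
\end{equation}
Put $q=\tilde\nu/\tilde\lambda_k$. By Eq~\eqref{eq:kt1}, $y_k$ minimizes $\tilde f(u)=\tilde\V_k(u)/\tilde w_k+qu$ over $K$. Let $v$ be the unique minimizer of $f(u)=\V_k(u)/w_k+qu$ over $K$. The first-order conditions give $f'(v)(y_k-v)\ge0\ge\tilde f'(y_k)(y_k-v)$, so
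\[
2a_k(y_k-v)^2\le\{f'(y_k)-f'(v)\}(y_k-v)\le\{f'(y_k)-\tilde f'(y_k)\}(y_k-v).
\]
Since $q$ cancels from $f'-\tilde f'$, we get $y_k=v+O(\eta)$. It remains to show $\V_k(v)\le\V_k(x_k)$. Suppose instead that $P=\V_k(v)-\V_k(x_k)>0$, and put $Q=w_k(x_k-v)$. The inequality $f(v)<f(x_k)$ reads $\tilde\lambda_kP<\tilde\nu Q$, which forces $Q>0$. Eq~\eqref{eq:kt1} gives $\nu Q\le\lambda_kP$. Then
\[
\tilde\lambda_kP<\tilde\nu Q\le\nu Q\le\lambda_kP\le\tilde\lambda_kP,
\]
a contradiction. This proves Eq~\eqref{eq:compare}.

We apply it twice. With $k=1$, it gives $\V_1(y_1)\le\V_1(x_1)+O(\eta)$. Next, $(\lambda_j)_{j\ge2}$ and $(\tilde\lambda_j)_{j\ge2}$ both sum to one, so some $k\ge2$ has $\tilde\lambda_k\ge\lambda_k$ and $\tilde\lambda_k>0$. For this $k$, Eq~\eqref{eq:kt2} and part (i) give
\[
\V_1(y_1)+\V_k(y_k)=F(\bm x)\Delta_k^2+O(\eta)\ge\V_1(x_1)+\V_k(x_k)-O(\eta).
\]
Subtracting Eq~\eqref{eq:compare} leaves $\V_1(y_1)\ge\V_1(x_1)-O(\eta)$. \qed

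\section{Proofs of the theorems}

\subsection{Proof of Theorem~\ref{thm:1}}

As $\tilde\theta\to\theta$, solutions at $\tilde\theta$ stay in the compact set $K^m$ of the preceding proof. Each limit point is feasible at $\theta$, and is optimal by Lemma~\ref{lem:stability}(i). Allocations are bounded, so for every $\delta>0$ there is a constant $C_\delta$ with
\[
\dist(\bm x_{t+1},\mathcal A^*)\le\delta+C_\delta\,\varepsilon_t,\qquad t\ge n_1.
\]
Lemma~\ref{lem:error} now gives the first claim. The distance to the convex set $\mathcal A^*$ is a convex function, so averaging gives $\dist(\bar{\bm x}_N,\mathcal A^*)\le\delta+O(n_1/N)+o_p(1)$. Finally, $\hat{\bm x}_N-\bar{\bm x}_N=o_p(1)$ by Lemma~\ref{lem:error}. \qed

\subsection{Proof of Theorem~\ref{thm:2}}

Lemma~\ref{lem:error} implies $\Prob(j^*=1)\to1$, so we may replace $j^*$ by $1$. Define the convex function
\[
\psi(u)=|\V_1'(x_1^*)(u-x_1^*)|+(u-x_1^*)^2.
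\]
On compact subintervals of $(0,1)$, Taylor's formula gives
\begin{equation}\label{eq:taylor}
\V_1(u)-\V_1(x_1^*)=\V_1'(x_1^*)(u-x_1^*)+O\big((u-x_1^*)^2\big).
\end{equation}
If $t\ge n_1$ and $\varepsilon_t$ is small, then $\hat\theta_t$ is regular and $\bm x_{t+1}$ is a solution at $\hat\theta_t$. Parts (ii) and (iii) of Lemma~\ref{lem:stability}, with Eq~\eqref{eq:taylor}, yield
\begin{equation}\label{eq:key}
\psi(x_{t+1,1})\le C\varepsilon_t,\qquad t\ge n_1.
\end{equation}
Since $\psi$ is bounded on $[0,1]$, this holds for all values of $\varepsilon_t$ after enlarging $C$. Put $r_N=N^{-1/2}+n_1/N$. By Lemma~\ref{lem:error},
\[
\Psi_N:=\frac1N\sum_{t\le N}\psi(x_{t1})=O_p(r_N).
\]

\medskip\noindent\emph{Variance rate.}
By convexity, $\psi(\bar x_{N1})\le\Psi_N$. Thus $\bar x_{N1}\to x_1^*$ in probability, and Lemma~\ref{lem:error} and Eq~\eqref{eq:taylor} give
\[
\hat\V_{N1}(\hat x_{N1})=\V_1(\bar x_{N1})+O_p(N^{-1/2})=\V_1(x_1^*)+O_p(r_N).
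\]

\medskip\noindent\emph{Normal limit.}
Generate the experiment from mutually independent variables: two uniforms $U_t,U_t'$ and a copy $Y_t(j,d)$ of each $Y(j,d)$, for every $t$. Use $U_t$ to draw $J_t$, with $J_t=1$ exactly when $U_t\le p_{t1}$. Set $D_t=\mathbf 1(U_t'\le e_{tJ_t})$ and $Y_t=Y_t(J_t,D_t)$.

The indicator $I_{td}$ that subject $t$ falls in cell $(1,d)$ is then a function of $(U_t,U_t',x_{t1})$. Let $I_{td}^*$ be the same function of $(U_t,U_t',x_1^*)$. Given the past, the two differ with probability at most $|x_{t1}-x_1^*|$. By the Cauchy--Schwarz inequality and bounded convergence,
\[
\frac1N\sum_{t\le N}\E|I_{td}-I_{td}^*|\le\E\sqrt{\Psi_N}\longrightarrow0.
\]
The centered outcome $\xi_{td}=Y_t(1,d)-\mu_1(d)$ is independent of $(U_t,U_t')$ and all earlier variables. The terms $(I_{td}-I_{td}^*)\xi_{td}$ are therefore uncorrelated across $t$, and
\[
\E\Big[\Big(\frac1{\sqrt N}\sum_{t\le N}(I_{td}-I_{td}^*)\xi_{td}\Big)^2\Big]
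=\frac{\sigma_1(d)^2}N\sum_{t\le N}\E|I_{td}-I_{td}^*|\longrightarrow0.
\]
Put $\pi_d=\E I_{td}^*>0$. The last two displays and the law of large numbers give
\[
\sqrt N(\hat\tau_{N1}-\tau_1)
=\sum_{d=0}^1(2d-1)\frac{N^{-1/2}\sum_{t\le N}I_{td}\xi_{td}}{N^{-1}\sum_{t\le N}I_{td}}
=\frac1{\sqrt N}\sum_{t\le N}\Big(\frac{I_{t1}^*\xi_{t1}}{\pi_1}-\frac{I_{t0}^*\xi_{t0}}{\pi_0}\Big)+o_p(1).
\]
The last summands are i.i.d.\ with mean zero. Since $I_{t1}^*I_{t0}^*=0$, their variance is $\sigma_1(1)^2/\pi_1+\sigma_1(0)^2/\pi_0=\V_1(x_1^*)$. The classical central limit theorem completes the proof. \qed

\end{document}
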